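# Optimal widths of honest confidence bands for covariance surfaces of longitudinal or functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous confidence bands are considered for the covariance surface of a process observed with error at discrete times on $n$ subjects. A band is honest if its coverage holds uniformly over a given Hölder ball of order $\alpha$. For a regression surface, such a band cannot be narrower in order when the truth is smoother. We show that for a covariance surface it can, and determine by how much.

Assume bounded fourth moments, an $\alpha$-smooth mean, a positive $\alpha$-smooth design density and an unknown constant error variance. With a fixed number $N\ge2$ of independent visit times, one honest band has width of order $(\log n/n)^{1/(2+1/\alpha+1/\beta)}$ over the ball of order $\beta$, for every $\beta\ge\alpha$. At each covariance of finite rank it attains the one-dimensional order $(\log n/n)^{\alpha/(2\alpha+1)}$. Neither order can be improved, and no stationarity or self-similarity is assumed.

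We also find the best width over all sampling plans with a fixed number of visits chosen independently of the responses. If $\beta>\alpha$ and $\beta(\beta+1/2)\le\alpha(\beta+1)$, it is of order $n^{-\beta/(2\beta+2)}\log n$, within a logarithmic factor of the smoothing rate for known $\beta$. Beyond this threshold a polynomial loss is unavoidable, and its order is determined.

*AMS subject classification:* 62G15; 62G08; 62R10

*Keywords:* Adaptation; Confidence band; Covariance; Functional data; Longitudinal data; Sampling plan

## 1. Introduction

In longitudinal and functional studies, each subject contributes noisy readings of a random curve at finitely many times. The covariance surface of the curves is the basis of principal component analysis and of trajectory prediction. It is usually estimated by smoothing products of residuals from distinct visits. Squared residuals are left out of this step because they contain the error variance [22].

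Yao [21] derived the limiting normal law of such estimators for twice continuously differentiable covariances and constant error variance. The limit has the same form as in bivariate regression with independent data, and confidence regions for the surface were named as an application. The limit contains an unknown bias, however. A valid region must allow for that bias, and one would like the data to reveal how large the allowance has to be.

Uniform convergence rates from sparse to dense sampling were obtained by Li and Hsing [14] and Zhang and Wang [23]. Yan and Yao [20] proved that the two-dimensional rate is minimax in integrated loss over bivariate approximation classes. One-dimensional estimation rates are available, up to logarithms, in models of finite rank [17]. Simultaneous inference for densely observed curves was developed in [1,4]. Most recently, Cai, Li and Hu [2] gave Gaussian approximations for an undersmoothed spline estimator across sampling regimes. The order of the width of their bands is set by the assumed Hölder exponent.

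General theory suggests that this limitation cannot be removed. For densities and regression functions, an interval or band that is valid over a Hölder ball has the worst-case order of width even at very smooth functions; see Low [15] and [3,9]. The usual remedies are to delete part of the parameter space [10,12] or to assume a shape such as convexity [8].

The contribution of this paper is to show that covariance surfaces escape this obstruction, and to find the exact extent to which they do. A covariance already has a shape, since it is nonnegative definite. This bounds the bias of a suitable smoother at $(s,t)$ by prediction variances at $s$ and at $t$, which can be estimated from the squared residuals. The closest precedent known to us for this use of positivity is Carpentier et al. [5], who obtained rank-adaptive nuclear-norm confidence sets for quantum states.

To describe the results, let the number of visits be fixed and the error variance constant. Require coverage over a known ball of order $\alpha$, under the conditions of Section 2, and let the true surface have smoothness $\beta>\alpha$. With $\nu=(\log n)/n$, the optimal widths are as follows.

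| Setting | Order of width |
|---|---|
| Bivariate regression (classical) | $\nu^{1/(2+2/\alpha)}$ |
| Covariance, independent visit times | $\nu^{1/(2+1/\alpha+1/\beta)}$ |
| Covariance, best plan, $\beta(\beta+\frac12)\le\alpha(\beta+1)$ | $n^{-1/(2+2/\beta)}\log n$ |
| Covariance, best plan, $\beta(\beta+\frac12)>\alpha(\beta+1)$ | $\nu^{1/\{2+1/\alpha+1/(\beta+1/2)\}}$ |

Thus independent visit times permit adaptation in exactly one of the two arguments. A suitable plan permits it in both, up to a logarithm, as far as an explicit threshold. For $\alpha=2$ and independent visits, as in [21], the width $\nu^{1/3}$ improves to $\nu^{4/11}$ when $\beta=4$, and to $\nu^{2/5}$ when the rank is finite. The band is told neither fact.

Section 2 constructs the band for random design and gives a general bound on its width. Section 3 applies the bound to smooth and finite-rank surfaces and proves optimality, allowing growing numbers of visits and nonconstant error variance. General sampling plans are treated in Section 4, and Section 5 contains a discussion.

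## 2. General results on confidence bands for random design

The observations are

$$Y_{ij}=X_i(T_{ij})+\sigma(T_{ij})\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N, \tag{1}$$

together with the times $T_{ij}\in[0,1]$, where $N=N(n)\ge2$. The $X_i$ are i.i.d. copies of a measurable process $X$ with mean $\mu$ and covariance $C$. The vectors $(T_{i1},\dots,T_{iN})$ are i.i.d., and the $\varepsilon_{ij}$ are i.i.d. with mean zero and variance one. These three families are independent.

For $a>0$, let $q$ be the largest integer smaller than $a$. The Hölder norm $\|g\|_{(a)}$ is the maximum of the supremum norms of the partial derivatives of order at most $q$ and the $(a-q)$-Hölder constants of those of order $q$. We write $\|g\|_p$ for $L^p$ norms. Fix $\alpha>0$, $\gamma\in[\alpha,\infty]$ and $B>3$, and assume:

(A1.1) $\sup_tEX(t)^4\le B$ and $E\varepsilon_{11}^4\le B$;

(A1.2) $\|\mu\|_{(\alpha)}\le B$ and $\|C\|_{(\alpha)}\le B$;

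(A1.3) $\|\sigma^2\|_{(\gamma)}\le B$ if $\gamma<\infty$, while $\sigma^2$ is a constant in $[0,B]$ if $\gamma=\infty$.

Let $\mathcal P$ be the class of models satisfying these conditions. For $\beta\ge\alpha$, let $\mathcal P_\beta$ be the subclass with $\|C\|_{(\beta)}\le B$. In Sections 2 and 3 the design satisfies

(B1) the $T_{ij}$ are i.i.d. with a density $f$ such that $f\ge1/B$ and $\|f\|_{(\alpha)}\le B$.

Only $\alpha$, $\gamma$ and $B$ are known. A *band* is a pair of data-dependent surfaces $C^-\le C^+$, with width $W=\|C^+-C^-\|_\infty$. It is *honest* if

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{C^-\le C\le C^+\text{ on }[0,1]^2\}\ge0.9 .$$

The level $0.9$ is chosen for definiteness; our bands have coverage at least $1-1/n$. Put $\nu=(\log n)/n$ and

$$\rho_n(\beta)=\nu^{1/2}+\Big(\frac{\nu}{N}\Big)^{1/(2+1/\alpha)}+\Big(\frac{\nu}{N^2}\Big)^{1/(2+1/\alpha+1/\beta)},\qquad \alpha\le\beta\le\infty. \tag{2}$$

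This is nonincreasing in $\beta$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$ and the smoothness indices involved.

### 2.1. A stability inequality for covariance functions

For a continuous kernel $G$ and finite signed measures $\lambda,\lambda'$, write $G(\lambda,\lambda')=\iint G\,d\lambda\,d\lambda'$. A function stands for the measure with that density, and a point $s$ for the unit mass $\delta_s$. Let $\mathcal D_l$ be the partition of $[0,1]$ into $2^l$ equal cells, and let $u_I$ be the uniform density on a cell $I$. Define

$$V_l(C,\Lambda)=\sup_s\ \min_a\ C(\delta_s-a,\delta_s-a),$$

where $a$ ranges over the step functions on $\mathcal D_l$ with $\|a\|_1\le\Lambda$. This is the largest error variance incurred in predicting $X(s)$ from the cell averages of $X$ with bounded weights.

**Lemma 1.** *Let $C$ and $G$ be continuous covariance functions, and put $\Delta=G-C$. Suppose that $|\Delta(s,s)|\le\eta$ and $|\Delta(s,u_I)|\le\eta$ for all $s\in[0,1]$ and $I\in\mathcal D_l$. Then, for every $\Lambda\ge0$,*

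$$\|\Delta\|_\infty\le2V_l(C,\Lambda)+2(1+\Lambda)^2\eta .$$

**Proof.** Write $V=V_l(C,\Lambda)$ and let $a_s$ attain the minimum at $s$. The kernels

$$R(s,t)=C(\delta_s-a_s,\delta_t-a_t),\qquad R'(s,t)=G(\delta_s-a_s,\delta_t-a_t)$$

are nonnegative definite, and

$$R'(s,t)-R(s,t)=\Delta(s,t)-\Delta(s,a_t)-\Delta(a_s,t)+\Delta(a_s,a_t). \tag{3}$$

Each $a_t$ equals $\sum_Ic_Iu_I$ with $\sum_I|c_I|\le\Lambda$. Hence the last three terms of (3) total at most $(2\Lambda+\Lambda^2)\eta$ in absolute value. Taking $s=t$ gives $R'(s,s)\le V+(1+\Lambda)^2\eta$. By the Cauchy–Schwarz inequality, $|R|\le V$ and $|R'|\le V+(1+\Lambda)^2\eta$ everywhere. Solving (3) for $\Delta(s,t)$ completes the proof. □

Only $C$ has to be well predictable in Lemma 1. The competitor $G$ inherits this property from the two constraints.

### 2.2. Weighted averages and construction of the band

Let $r=\lceil\gamma\rceil$ if $\gamma<\infty$, and $r=\lceil\alpha\rceil$ otherwise. Let $\Pi_k$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree less than $r$ on $\mathcal D_k$, and let $K_k(s,u)$ be its kernel. The Legendre expansion shows that $|K_k|\le r^22^k$, and $K_k(s,u)=0$ unless $s$ and $u$ share a cell. With Taylor's formula this gives

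$$\|K_k(s,\cdot)\|_1\lesssim1,\quad \|K_k(s,\cdot)\|_2^2\lesssim2^k,\quad \|\Pi_kg-g\|_\infty\lesssim2^{-ka}\|g\|_{(a)}\quad(a\le r). \tag{4}$$

Set $J=\lceil(\log_2n)/(\alpha\wedge1)\rceil$ and $\mathcal G=2^{-J}\mathbb Z\cap[0,1]$. Moving the arguments to the nearest points of $\mathcal G$ changes a function with bounded norm $\|\cdot\|_{(\alpha)}$ by $O(1/n)$. Define

$$\tau_{kl}=2^{-k\alpha}+\{\nu(1+2^k/N)(1+2^l/N)\}^{1/2}.$$

Let $k(\beta)$ and $l(\beta)$ be the least nonnegative integers with $2^{-k\alpha}\le\rho_n(\beta)$ and $2^{-l\beta}\le\rho_n(\beta)$, and put $l(\infty)=0$. For large $n$ we have $l(\beta)\le k(\beta)\le J$ and

$$\tau_{k(\beta),l(\beta)}\lesssim\rho_n(\beta),\qquad \tau_{kl}\gtrsim\rho_n(\infty)\ \text{ for all }k,l. \tag{5}$$

For the first relation, write $\rho=\rho_n(\beta)$. The expression in braces is at most a constant times $\nu+\nu\rho^{-1/\alpha}/N+\nu\rho^{-1/\alpha-1/\beta}/N^2\le3\rho^2$. The second relation follows from $\tau_{kl}\ge\nu^{1/2}$ and $\tau_{kl}\ge2^{-k\alpha}+(\nu2^k/N)^{1/2}$.

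Split the subjects into two halves. For i.i.d. subject-level statistics $U_i$ from one half, let $\operatorname{med}U$ be the median of their means over $\lceil A_0\log n\rceil$ disjoint groups of equal, maximal size. The inequalities of Chebyshev and Hoeffding give the standard median-of-means bound [16]

$$|\operatorname{med}U-EU_1|\lesssim(A_0\,\nu\,EU_1^2)^{1/2} \tag{6}$$

outside an event of probability $n^{-A_0/8}$. The number of statistics used below is bounded by a fixed power of $n$. We fix $A_0$ so that, in each half, (6) holds for all of them with probability at least $1-1/(2n)$. For the second half this is understood conditionally on the first.

On the first half, take $k=k(\infty)$ and compute, for $s\in\mathcal G$, the medians of

$$N^{-1}\sum_jK_k(s,T_{ij})\qquad\text{and}\qquad N^{-1}\sum_jK_k(s,T_{ij})Y_{ij}. \tag{7}$$

Let $\hat f(s)$ be the first median, truncated to $[1/B,B]$. Let $\hat\mu(s)$ be the second divided by $\hat f(s)$, truncated to $[-B,B]$. Functions defined on $\mathcal G$ are extended by their value at the nearest grid point.

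On the second half, put $Z_{ij}=\{Y_{ij}-\hat\mu(T_{ij})\}/\hat f(T_{ij})$ and form the weighted averages

$$\Psi_i(g)=\frac1N\sum_jg(T_{ij})\hat f(T_{ij})Z_{ij}^2,\qquad \Phi_i(g)=\frac1{N(N-1)}\sum_{j\ne j'}g(T_{ij},T_{ij'})Z_{ij}Z_{ij'} .$$

For $s\in\mathcal G$, $0\le k,l\le J$ and $I\in\mathcal D_l$, estimate $C(s,u_I)$ by

$$\hat C_k(s,u_I)=\operatorname{med}\Phi\{K_k(s,\cdot)\otimes u_I\}.$$

To estimate $D(s)=C(s,s)$, take $(k,l)=(k(\gamma),l(\gamma))$ and $g_s(u,v)=K_l(s,u)K_k(u,v)$, and set

$$\hat D(s)=\operatorname{med}\Psi\{K_k(s,\cdot)-K_l(s,\cdot)\}+\operatorname{med}\Phi(g_s).$$

The squared residuals thus supply only the fine-scale part of $D$, which a smooth error variance hardly affects.

**Lemma 2.** *Assume* (A1.1)–(A1.3) *and* (B1). *There are $A$ and $n_0$, depending only on $(\alpha,\gamma,B)$, such that for $n\ge n_0$, with probability at least $1-1/n$,*

$$|\hat C_k(s,u_I)-C(s,u_I)|\le A\tau_{kl},\qquad|\hat D(s)-C(s,s)|\le A\rho_n(\gamma) \tag{8}$$

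*for all $s\in\mathcal G$, $0\le k,l\le J$ and $I\in\mathcal D_l$.*

**Proof.** The statistics (7) have means $\Pi_kf(s)$ and $\Pi_k(f\mu)(s)$, and second moments $O(1+2^k/N)$. By (4)–(6), with probability at least $1-1/(2n)$,

$$\|\hat f-f\|_\infty+\|\hat\mu-\mu\|_\infty\lesssim\rho_n(\infty).$$

Condition on a first half for which this holds. Given distinct visits at times $u$ and $v$, the product of their residuals has mean $C(u,v)+(\mu-\hat\mu)(u)(\mu-\hat\mu)(v)$. A squared residual has the additional term $\sigma^2(u)$. Therefore

$$E\Phi_i(g)=\iint gC+O\{\|g\|_1\rho_n(\infty)\},\qquad E\Psi_i(g)=\int g\,(D+\sigma^2)+O\{\|g\|_1\rho_n(\infty)\}. \tag{9}$$

The fourth moments of the $Z_{ij}$ given the times are bounded, so $E\Psi_i(g)^2\lesssim\|g\|_1^2+\|g\|_2^2/N$. In $\Phi_i(g)^2$ there are $O(N^4)$, $O(N^3)$ and $O(N^2)$ terms whose index pairs share zero, one and two indices. Hence

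$$E\Phi_i(g)^2\lesssim\|g\|_1^2+\frac{\|g^{[1]}\|_2^2+\|g^{[2]}\|_2^2}{N}+\frac{\|g\|_2^2}{N^2}, \tag{10}$$

where $g^{[1]}$ and $g^{[2]}$ are the two marginal integrals of $|g|$.

For $g=K_k(s,\cdot)\otimes u_I$, the bound (10) is $O\{(1+2^k/N)(1+2^l/N)\}$. Also $\iint gC=C(s,u_I)+O(2^{-k\alpha})$. The first part of (8) now follows from (5), (6) and (9).

Next let $(k,l)=(k(\gamma),l(\gamma))$. Since $l\le k$, both marginals of $|g_s|$ are $O(2^l)$ and vanish outside the cell of $\mathcal D_l$ containing $s$. Moreover, $\|g_s\|_2^2\lesssim2^{k+l}$. The random errors of both medians in $\hat D(s)$ are therefore $O(\tau_{kl})$. By (4), $\iint g_sC=\Pi_lD(s)+O(2^{-k\alpha})$. The leading terms in (9) thus add up to

$$\Pi_kD(s)+(\Pi_k-\Pi_l)\sigma^2(s)+O(2^{-k\alpha}).$$

The first term is $D(s)+O(2^{-k\alpha})$. The second is $O(2^{-l\gamma})$ if $\gamma<\infty$, and zero otherwise. An application of (5) finishes the proof. □

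Let $\mathcal C$ be the set of covariance functions $G$ with $\|G\|_{(\alpha)}\le B$. Let $\mathcal R_n$ consist of those $G\in\mathcal C$ that satisfy (8) in place of $C$, and define

$$C^-(s,t)=\min_{G\in\mathcal R_n}G(s,t),\qquad C^+(s,t)=\max_{G\in\mathcal R_n}G(s,t), \tag{11}$$

with $C^\pm=0$ if $\mathcal R_n$ is empty. These are measurable because $\mathcal C$ is compact in the uniform norm and there are finitely many closed constraints. Taking the envelope of the functions that pass a family of multiscale tests is an idea from shape-restricted regression [6,8].

**Theorem 1.** *Assume* (A1.1)–(A1.3) *and* (B1). *There is $A'=A'(\alpha,\gamma,B)$ such that, for $n\ge n_0$ and every $N\ge2$, with probability at least $1-1/n$ the band* (11) *contains $C$ and*

$$W\le\inf_{0\le k,l\le J,\ \Lambda\ge0}\Big[4V_l(C,\Lambda)+A'(1+\Lambda)^2\{\tau_{kl}+\rho_n(\gamma)\}\Big]. \tag{12}$$

**Proof.** On the event (8), $C\in\mathcal R_n$. For any $G\in\mathcal R_n$ and any $k,l$, the hypotheses of Lemma 1 hold for $s\in\mathcal G$ with $\eta=2A\{\tau_{kl}+\rho_n(\gamma)\}$. They extend to all $s$ at a cost of $O(1/n)=O(\tau_{kl})$. Since $W\le2\sup_{G\in\mathcal R_n}\|G-C\|_\infty$, Lemma 1 gives (12). □

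## 3. Applications to smooth and finite-rank covariance surfaces

### 3.1. Attainable widths

The band (11) does not depend on $\beta$ or on a rank. Its width is governed by the prediction error $V_l$, which we now bound in two cases.

**Corollary 1.** *Under the assumptions of Theorem 1, for each $\beta\in[\alpha,\infty)$ and uniformly over $\mathcal P_\beta$, the band* (11) *satisfies $W\lesssim\rho_n(\beta\wedge\gamma)$ with probability at least $1-1/n$.*

**Proof.** By (5) and (12), it suffices to find $\Lambda=\Lambda(\beta)$ with $V_l(C,\Lambda)\lesssim2^{-l\beta}$. Put $p=\lceil\beta\rceil$. If $2^l<p$, take $a=0$. Otherwise choose $p$ consecutive cells, one of which contains $s$.

A polynomial of degree less than $p$ with mean zero on each of these cells has $p$ roots, and so vanishes. The value at $s$ of a polynomial of such degree is therefore a linear combination of its $p$ cell means. After rescaling the cells to unit length, the coefficients are seen to be bounded in terms of $p$. This gives a step function $a_s$ with $\|a_s\|_1\le\Lambda$ such that $\lambda=\delta_s-a_s$ annihilates these polynomials.

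The support of $\lambda$ has length at most $p2^{-l}$. Taylor's formula gives $|C(\lambda,t)|\lesssim2^{-l\beta}$ for all $t$, and hence $C(\lambda,\lambda)\lesssim2^{-l\beta}$. □

**Corollary 2.** *Under the assumptions of Theorem 1, let $C$ be fixed and of finite rank. There is a constant $A_C$, depending also on $C$, such that for all large $n$, $W\le A_C\,\rho_n(\gamma)$ with probability at least $1-1/n$.*

**Proof.** Write $C(s,t)=\phi(s)^T\phi(t)$, where $\phi:[0,1]\to\mathbb R^d$ is continuous and its values span $\mathbb R^d$. By continuity, the means of $\phi$ over the cells of $\mathcal D_l$ span $\mathbb R^d$ for some fixed $l$. Every $\phi(s)$ is then a combination of these means with uniformly bounded coefficients. So $V_l(C,\Lambda)=0$ for some $\Lambda$. Apply (12) with this $l$ and $k=k(\gamma)$. □

A version in closed form is also available. Choose weights $a_s$ as in the proof of Corollary 1, and extend $\hat C_k(s,\cdot)$ linearly. Let $\eta\asymp\tau_{kl}+\rho_n(\gamma)$ bound both errors in (8) for all $s\in[0,1]$, and put $\eta'=(1+\Lambda)^2\eta$. Define

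$$\tilde C(s,t)=\hat C_k(s,a_t)+\hat C_k(t,a_s)-\int\hat C_k(u,a_t)a_s(u)\,du,\qquad \hat V(s)=\{\hat D(s)-\tilde C(s,s)+\eta'\}_+ .$$

This $\tilde C$ is a blended smoother in the sense of Gordon [11]. On the event (8), with $R$ as in Lemma 1, we have $|\tilde C-(C-R)|\le\eta'$ and $R(s,s)\le\hat V(s)\le R(s,s)+2\eta'$. Hence

$$\tilde C(s,t)\pm\big[\eta'+\{\hat V(s)\hat V(t)\}^{1/2}\big]$$

covers $C$ for all $k,l$ at once. The narrowest of these bands attains the order in Corollary 1 for every $\beta\in[\alpha,p]$.

### 3.2. Optimality of the widths

The lower bounds use the familiar comparison of one model with a mixture of alternatives, as in [12]. We give a form that needs only Kullback–Leibler divergences.

**Lemma 3.** *Let $P_0,\dots,P_M$, where $M=M(n)\to\infty$, be laws of the data under models in $\mathcal P$ with covariances $C_0,\dots,C_M$. The data may be augmented by unobserved variables. Suppose that*

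(i) *$\|C_j-C_0\|_\infty\ge\delta$ for $j\ge1$;*

(ii) *under $P_0$ and given some $\sigma$-field $\mathcal F$, the ratios $L_j=dP_j/dP_0$ are independent with mean one;*

(iii) *$M^{-1}\sum_j\mathrm{KL}(P_j\|P_0)\le(\log M)/10$.*

*Then every honest band satisfies $P_0(W\ge\delta)\ge1/2$ for all large $n$.*

**Proof.** Since $x\log(1/x)\le1$, we have $E_j(\log L_j)_+\le\mathrm{KL}(P_j\|P_0)+1$. Markov's inequality gives

$$M^{-1}\sum_jP_j(L_j>M^{1/2})\le1/5+o(1).$$

Put $S=M^{-1}\sum_jL_j\mathbf 1\{L_j\le M^{1/2}\}$. Then $E_0S\ge4/5-o(1)$. By (ii), $E_0(S|\mathcal F)\le1$ and $E_0\operatorname{var}(S|\mathcal F)\le M^{-1/2}$. The total variation distance between $P_0$ and $\bar P=M^{-1}\sum_jP_j$ is therefore at most

$$E_0(1-S)_+\le1-E_0S+M^{-1/4}\le1/5+o(1).$$

Consider the event that $W<\delta$ and the band contains $C_0$. On it the band contains no $C_j$ with $j\ge1$, so its $\bar P$-probability is at most $0.1+o(1)$. Its $P_0$-probability is then at most $0.3+o(1)$. Honesty at $P_0$ gives $P_0(W<\delta)\le0.4+o(1)$. □

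Two elementary facts will be used repeatedly. First, if two covariance matrices have all eigenvalues at least $c>0$, then

$$\mathrm{KL}\{\mathcal N(0,\Sigma_1)\|\mathcal N(0,\Sigma_0)\}\le\|\Sigma_1-\Sigma_0\|_F^2/(2c^2). \tag{13}$$

Indeed, the two directed divergences add up to $\frac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}$. Second, if $h\le1$ and the derivatives of a smooth $G$ of each order $q\le\lceil a\rceil$ are $O(\delta h^{-q})$, then

$$\|G\|_{(a)}\lesssim\delta h^{-a}. \tag{14}$$

Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that has compact support in $(-1,1)$ and equals one on $[-1/2,1/2]$. Write $\psi_{h,s}(u)=\psi\{(u-s)/h\}$. The symbols $\xi$ and $\zeta$, with subscripts, denote independent standard normal variables.

**Theorem 2.** *Assume* (B1), *with $f$ fixed and possibly known, and let $2\le N\le\nu^{-1/(2\alpha)}$. Every honest band has the following properties.*

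(a) *For each $\beta\in[\alpha,\infty)$ there is $c=c(\alpha,\beta,\gamma,B)>0$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P_\beta}P\{W\ge c\rho_n(\beta\wedge\gamma)\}\ge1/2 .$$

(b) *Fix any $P\in\mathcal P$ with normal errors of constant variance $\sigma^2\in(0,B)$, and with $C\ne0$, $\|C\|_{(\alpha)}<B$ and $\sup_tEX(t)^4<B$. There is $c_P>0$ such that $P\{W\ge c_P\rho_n(\gamma)\}\ge1/2$ for all large $n$.*

**Proof.** We give three constructions, each involving a small constant $\kappa>0$. In each, $\log M\gtrsim\log n$ and the divergences are $O(\kappa^2\log n)$. Condition (iii) of Lemma 3 then holds once $\kappa$ is small enough.

In the first two constructions, $P_0$ is the model in (b), and constants may depend on it. The data are augmented by the unperturbed paths $X_i$, and $\mathcal F$ is generated by these paths and the times. Given $\mathcal F$, the residuals $Y-X(T)$ are independent $\mathcal N(0,\sigma^2)$ variables under $P_0$.

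*Local rescaling.* Let $h=(\nu/N)^{1/(2\alpha+1)}$ and $\delta=\kappa h^\alpha$. Choose $M\asymp1/h$ bumps $\psi_{h,s_j}$ with disjoint supports in an interval where $C(t,t)$ is bounded away from zero. Under $P_j$ the process is

$$\mu+(1+\delta\psi_{h,s_j})(X-\mu).$$

By (14) and the product rule, $\|C_j-C\|_{(\alpha)}\lesssim\kappa$. So this model lies in $\mathcal P$ for small $\kappa$ and large $n$. Also $(C_j-C)(s_j,s_j)\gtrsim\delta$.

Given $\mathcal F$, the only change is a shift in the means of the residuals at times in the $j$th support. Thus (ii) holds, and the divergence is $O(nN\delta^2h)=O(\kappa^2\log n)$. This gives a lower bound of the order of the second term of (2).

*Exchange with the error variance.* Suppose $\gamma<\infty$. Put

$$\omega=(\nu/N^2)^{1/(2+1/\alpha+1/\gamma)},\qquad\delta=\kappa\omega,\qquad h=\omega^{1/\alpha},\qquad b=\omega^{1/\gamma}\ge h. \tag{15}$$

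Choose $M\asymp1/b$ bumps $\varphi_j=\psi_{b,s_j}$ with disjoint supports in $[0,1]$. Let $U$ be an independent centred stationary Gaussian process with covariance $e^{-(u-v)^2}$. Under $P_j$ the process and the error variance are

$$X(t)+\delta^{1/2}\varphi_j(t)U(t/h)\qquad\text{and}\qquad\sigma^2-\delta\varphi_j^2(t).$$

Similar exchanges between signal and noise are used in variance estimation [18]. By (14), the covariance and the error variance change by $O(\kappa)$ in the norms of orders $\alpha$ and $\gamma$, respectively. So this model lies in $\mathcal P$, and $(C_j-C)(s_j,s_j)=\delta$.

Given $\mathcal F$, all residuals still have variance $\sigma^2$, and only those in the $j$th support become correlated. Thus (ii) holds. By (13), the divergence is at most a constant times

$$nN^2\delta^2\iint\varphi_j^2(u)\varphi_j^2(v)e^{-2(u-v)^2/h^2}\,du\,dv\lesssim nN^2\delta^2bh=\kappa^2\log n .$$

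This gives the third term of $\rho_n(\gamma)$.

For $N\le\nu^{-1/(2\alpha)}$, the first term of (2) does not exceed the second. When $\gamma=\infty$, neither does the third term of $\rho_n(\gamma)$. Part (b) follows.

*Local rotation.* Define $\omega,\delta,h,b$ by (15) with $\beta$ in place of $\gamma$. Take standard normal errors and $\sigma=1$. Choose $M\asymp1/b$ pairs of bumps $\varphi_j=\psi_{b,s_j}$ and $\chi_j=\psi_{b,t_j}$, with all $2M$ supports disjoint and contained in $[0,1]$. Under $P_0$ let

$$X=\delta^{1/2}\sum_j(\xi_j\varphi_j+\zeta_j\chi_j).$$

Under $P_j$, replace the single term $\xi_j\varphi_j$ by

$$\varphi_j\,(\xi_j\cos\theta_j+\zeta_j\sin\theta_j),\qquad\theta_j=(\pi/2)\psi_{h,s_j}.$$

By (14), $\|C_0\|_{(\beta)}\lesssim\kappa$ and $\|C_j\|_{(\alpha)}\lesssim\kappa$ for $j\ge0$. Hence $P_0\in\mathcal P_\beta$ and $P_j\in\mathcal P$.

The difference $C_j-C_0$ is bounded by $2\delta$ and equals $\delta$ at $(s_j,t_j)$. It vanishes on the diagonal, since a rotation preserves variance. It also vanishes unless one argument is in the support of $\theta_j$ and the other is in that of $\varphi_j+\chi_j$. This set has area $O(hb)$. By (13), the divergence is $O(nN^2\delta^2hb)=O(\kappa^2\log n)$.

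Given the times, the observations in different pairs of supports are independent under every hypothesis, and $P_j$ alters only the $j$th pair. So (ii) holds, and we obtain the third term of $\rho_n(\beta)$.

Finally, apply (b) to $X\equiv\xi_1$ with $\sigma=1$, a model in $\mathcal P_\beta$. Taking the larger of the two bounds for each $n$ proves (a). □

For the stated range of $N$, the optimal width over $\mathcal P_\beta$ is therefore of order $\rho_n(\beta\wedge\gamma)$. Corollary 2 is optimal at each individual finite-rank model covered by (b).

The error variance has an essential role. If $\gamma=\alpha$, part (b) forces the worst-case width at all these models, as in regression. If $\gamma=\infty$ and $\beta>\alpha$, there is a transition at

$$N\asymp\nu^{-1/(2\beta+\beta/\alpha-1)},$$

well before the dense regime. From there up to $N=\nu^{-1/(2\alpha)}$, the optimal width has the one-dimensional order $(\nu/N)^{\alpha/(2\alpha+1)}$.

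## 4. Extension to general sampling plans

We now drop (B1) and keep $N$ fixed. A *plan* is any known distribution of $(T_{i1},\dots,T_{iN})$ on $[0,1]^N$. It may depend on $n$, and it may include regular grids, randomly shifted grids or repeated times. As in (1), the times are independent of the curves and the errors.

Let $\beta^*$ be the positive root of $\beta(\beta+1/2)=\alpha(\beta+1)$, namely

$$\beta^*=\tfrac14\big\{2\alpha-1+(4\alpha^2+12\alpha+1)^{1/2}\big\}.$$

Since $\beta^*/\alpha=(\beta^*+1)/(\beta^*+1/2)$, we have $\alpha<\beta^*<2\alpha$. Define

$$\rho_n^*(\beta)=\begin{cases}n^{-\beta/(2\beta+2)}\log n,&\alpha<\beta\le\beta^*,\\[2pt] \nu^{1/\{2+1/\alpha+1/(\beta+1/2)\}},&\beta>\beta^*.\end{cases} \tag{16}$$

### 4.1. A plan with close pairs of visits

Fix a finite $\beta_0>\beta^*$, and let $k_0$ be the least integer with $2^{-k_0\alpha}\le\rho_n^*(\beta_0)$. Take probabilities

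$$w_k\propto\mathbf 1\{k=0\}+J^{-1}+(1+|k-k_0|)^{-2},\qquad0\le k\le J. \tag{17}$$

The normalizing constant is bounded. For each subject, draw $k$ from (17), then a cell of $\mathcal D_{(k-1)_+}$ uniformly, and then two independent uniform times in that cell. Close pairs are a known device in geostatistical design [7]. Longitudinal designs for a different purpose, prediction, are studied in [13].

**Theorem 3.** *Assume* (A1.1)–(A1.3) *and use this two-visit plan. There is a band with the following properties for all large $n$. For every $P\in\mathcal P$, with probability at least $1-1/n$, it contains $C$ and satisfies $W\lesssim\nu^{\alpha/(2\alpha+2)}$. On the same event,*

$$W\lesssim\rho_n^*(\beta)\qquad\text{whenever }P\in\mathcal P_\beta\text{ with }\beta\in(\alpha,\beta^*]\cup\{\beta_0\}.$$

**Proof.** Use the kernels of Section 2.2 with $r=\lceil\beta_0\rceil$. Put $d_{k,s}=K_k(s,\cdot)-K_{k-1}(s,\cdot)$, where $K_{-1}=0$. These functions are orthogonal for different $k$, and satisfy $\|d_{k,s}\|_1\lesssim1$ and $\|d_{k,s}\|_2^2\lesssim2^k$.

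The joint density $p$ of the two times has uniform marginals. It satisfies $p\ge w_0\gtrsim1$ everywhere, and $p\ge w_k2^{k-1}$ wherever $d_{k,s}\otimes d_{k,s}\ne0$.

From the first half of the subjects, obtain $\hat\mu$ as before with $\hat f=1$. As $N=2$, the statistics (7) still have second moments $O(2^k)$. Hence $\|\hat\mu-\mu\|_\infty^2\lesssim z$, where $z=\nu^{2\alpha/(2\alpha+1)}$. On the second half use

$$\Phi_i(g)=\frac{g(T_{i1},T_{i2})}{p(T_{i1},T_{i2})}\{Y_{i1}-\hat\mu(T_{i1})\}\{Y_{i2}-\hat\mu(T_{i2})\}.$$

Its conditional mean is $\iint gC+O(z\|g\|_1)$, and its conditional second moment is $O(\iint g^2/p)$.

For $S\subset\{0,\dots,J\}^2$, let $H_S^{s,t}=\sum_{(k,l)\in S}d_{k,s}\otimes d_{l,t}$. Then $\|H_S^{s,t}\|_1\lesssim J^2$, and orthogonality gives $\|H_S^{s,t}\|_2^2\lesssim\sum_S2^{k+l}$. We use all singletons $S$, together with the truncated hyperbolic crosses [19]

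$$S_{qm}=\{(k,l):k,l\le q,\ k+l\le m\},\qquad 0\le q\le J,\quad 0\le m\le2J.$$

Put $e_k=(2^k\nu/w_k)^{1/2}$. Define the band by (11), where $\mathcal R_n$ is now the set of $G\in\mathcal C$ such that

$$\Big|\iint H_S^{s,t}G-\operatorname{med}\Phi(H_S^{s,t})\Big|\le A\Big\{\Big(\nu\sum_S2^{k+l}\Big)^{1/2}+J^2z\Big\}, \tag{18}$$

$$|G(d_{k,s},d_{k,s})-\operatorname{med}\Phi(d_{k,s}\otimes d_{k,s})|\le A(e_k+z) \tag{19}$$

for all these $S$, all $k\le J$ and all $s,t\in\mathcal G$. By (6), for a suitable $A$ we have $C\in\mathcal R_n$ with probability at least $1-1/n$. We work on this event.

Fix $G\in\mathcal R_n$ and $s,t\in\mathcal G$; the passage to other points costs $O(1/n)$. Write $\Delta=G-C$ and $\Delta_{kl}=\Delta(d_{k,s},d_{l,t})$. Applying (4) in each argument gives

$$|\Delta(s,t)|\lesssim2^{-q\alpha}+\Big|\sum_{k,l\le q}\Delta_{kl}\Big|. \tag{20}$$

Use (18) with $S_{q,2q}$ and $2^q\asymp\nu^{-1/(2\alpha+2)}$. This proves the bound stated for all of $\mathcal P$.

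Now let $P\in\mathcal P_\beta$. By (4), $C(d_{k,s},d_{k,s})\lesssim2^{-k\beta}$. By (19), $G(d_{k,s},d_{k,s})\lesssim\min(1,2^{-k\beta}+e_k+z)$. The Cauchy–Schwarz inequality, applied to $G$ and to $C$, yields

$$|\Delta_{kl}|\lesssim2^{-(k+l)\beta/2}+e_k^{1/2}2^{-l\beta/2}+e_l^{1/2}2^{-k\beta/2}+(e_ke_l)^{1/2}+z^{1/2}. \tag{21}$$

In both cases of (16), $z^{1/2}$ is smaller than $\rho_n^*(\beta)$ by a power of $n$. There are $O(J^2)$ pairs $(k,l)$, so all terms involving $z$ may be dropped.

*Case $\beta\le\beta^*$.* Put $x=n^{-\beta/(2\beta+2)}$, and choose $q$ and $m$ with $2^{-q\alpha}\asymp x$ and $2^m\asymp n^{1/(\beta+1)}$. Then $2^{-m\beta/2}\asymp(2^m/n)^{1/2}\asymp x$. By (18), the sum of the $\Delta_{kl}$ over $S_{qm}$ is $O\{(\nu J2^m)^{1/2}\}=O(Jx)$.

For the remaining pairs, which have $k,l\le q$ and $k+l>m$, use (21) and $e_k\lesssim J(2^k/n)^{1/2}$. The first term of (21) sums to $O(Jx)$. The fourth sums to $O\{J(2^q/n)^{1/2}\}$, which is $O(Jx)$ because $\beta<2\alpha$ implies $2^q\lesssim2^m$. The second and third each sum to at most a constant times

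$$\sum_{k\le q}J^{1/2}(2^k/n)^{1/4}2^{-(m-k)\beta/2}\lesssim J^{1/2}x\,\{2^{q(2\beta+1)}/n\}^{1/4}.$$

The last factor is bounded because $\beta(\beta+1/2)\le\alpha(\beta+1)$. Hence (20) is $O(Jx)$, as required.

*Case $\beta=\beta_0$.* Put $y=\rho_n^*(\beta)$, $b=y^{1/(\beta+1/2)}$ and $q=k_0$, so that $\nu2^q\asymp y^2b$. By (17), $e_k\lesssim(1+q-k)2^{-(q-k)/2}yb^{1/2}$ for $k\le q$. Therefore

$$\sum_{k\le q}e_k^{1/2}\lesssim y^{1/2}b^{1/4}. \tag{22}$$

The singleton constraints in (18) also bound $|\Delta_{kl}|$ by a constant times $(\nu2^{k+l})^{1/2}$. We may thus replace each term of (21) by its minimum with this quantity.

For the first term the minimum is at most $\nu^{\beta/(2\beta+2)}$, and $J^2\nu^{\beta/(2\beta+2)}=o(y)$ because $\beta>\beta^*$. For the second term, split the sum at $2^l=1/b$ and use (22). The result is at most a constant times

$$(\nu2^q/b)^{1/2}+y^{1/2}b^{1/4}b^{\beta/2}\asymp y.$$

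The third term is symmetric to the second, and the fourth sums to $O(yb^{1/2})$ by (22). Hence (20) is $O(y)$. □

### 4.2. Optimality among all plans

No plan improves on (16), even one chosen with knowledge of $\beta$. In particular, the full factor $\log n$ in its first line is necessary.

**Theorem 4.** *Fix $N\ge2$ and $\beta\in(\alpha,\infty)$. There is $c=c(\alpha,\beta,B,N)>0$ such that, for every sequence of plans with $N$ visits and every band that is honest under them,*

$$\sup_{P\in\mathcal P_\beta}P\{W\ge c\rho_n^*(\beta)\}\ge1/2\qquad\text{for all large }n.$$

**Proof.** All models below are centred and Gaussian with $\sigma=1$. We first place the perturbations at random, so that no plan can anticipate them.

Given a small $b$, divide each half of $[0,1]$ into $M=\lfloor1/(8b)\rfloor$ equal intervals. Match the left intervals with the right ones by a uniform random permutation. Choose $s_j$ and $t_j$ independently and uniformly in the middle halves of the $j$th matched pair. Bumps of scale at most $b$ centred at these points stay within their intervals.

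For a uniformly chosen $j$, the points $s_j$ and $t_j$ are independent, each with density at most 4. So for all fixed $u,v$ and all nonnegative $F_1,F_2$,

$$\frac1M\sum_jEF_1(u-s_j)\le4\int F_1,\qquad\frac1M\sum_jEF_2(u-s_j,v-t_j)\le16\iint F_2. \tag{23}$$

In both constructions, the process is independent across matched pairs and $P_j$ alters only the $j$th pair. Thus (ii) of Lemma 3 holds given the times. We shall show that

$$\sup_{u,v}\ \frac1M\sum_jE\{(C_j-C_0)(u,v)\}^2\lesssim\kappa^2\nu, \tag{24}$$

where the expectation is over the placement. By (13) and Fubini's theorem, for any plan some placement then has average divergence $O(N^2\kappa^2\log n)$. We shall also have $\log M\gtrsim\log n$, so Lemma 3 applies for small $\kappa$.

*Case $\beta\le\beta^*$.* Choose an integer $m$ with $2^m\asymp n^{1/(\beta+1)}$, and put $x=2^{-m\beta/2}$. Fix $\vartheta$ with $1/2<\vartheta<\min\{1,\beta/(2\alpha)\}$. Let $\mathcal K$ be the set of integers in $[m/2,\vartheta m]$, and take $b=2^{-(1-\vartheta)m}$. Under $P_0$ let

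$$X(u)=\kappa^{1/2}\sum_j\sum_{k\in\mathcal K}\Big[2^{-k\beta/2}\xi_{jk}\,\psi\{2^k(u-s_j)\}+2^{-(m-k)\beta/2}\zeta_{jk}\,\psi\{2^{m-k}(u-t_j)\}\Big].$$

Under $P_j$, set $\zeta_{jk}=\xi_{jk}$ for that $j$ and all $k\in\mathcal K$.

We check that $\|C_0\|_{(\beta)}\lesssim\kappa$. The kernel $C_0/\kappa$ is a sum of terms

$$2^{-k\beta}\psi\{2^k(u-s)\}\psi\{2^k(v-s)\},$$

with distinct integers $k$ for each centre $s$, and with disjoint supports for different centres. Derivatives of order less than $\beta$ are bounded by a geometric series. If $\beta$ has fractional part $a\in(0,1)$, a derivative of order $\beta-a$ changes over a distance $d$ by at most a constant times

$$\sum_k\min(2^{-ka},2^{k(1-a)}d)\lesssim d^a.$$

If $\beta$ is an integer, the derivatives of order $\beta$ of each term are bounded. They vanish outside the set $2^{-k-1}\le\max(|u-s|,|v-s|)<2^{-k}$, and these sets are disjoint. This proves the claim, so $P_0\in\mathcal P_\beta$ for small $\kappa$.

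With $F(u,v)=\sum_{k\in\mathcal K}\psi(2^ku)\psi(2^{m-k}v)$, we have

$$(C_j-C_0)(u,v)=\kappa x\{F(u-s_j,v-t_j)+F(v-s_j,u-t_j)\}.$$

Since $k\ge m-k$ on $\mathcal K$, (14) gives $\|C_j-C_0\|_{(\alpha)}\lesssim\kappa x2^{\vartheta m\alpha}\to0$. So $P_j\in\mathcal P$. The difference at $(s_j,t_j)$ is $\kappa x|\mathcal K|\asymp\kappa\rho_n^*(\beta)$. Finally,

$$\iint F^2\le4\sum_{k,k'\in\mathcal K}2^{-m-|k-k'|}\lesssim m2^{-m}.$$

Because $x^22^{-m}\asymp1/n$, (23) gives (24).

*Case $\beta>\beta^*$.* Put $y=\rho_n^*(\beta)$, $h=y^{1/\alpha}$ and $b=y^{1/(\beta+1/2)}\ge h$, so that $y^2hb=\nu$. Write $\varphi_j=\psi_{h,s_j}$ and $\chi_j=\psi_{b,t_j}$. Under $P_0$ let

$$X=\kappa^{1/2}b^{\beta/2}\sum_j\zeta_j\chi_j,$$

and under $P_j$ add the term $\kappa^{1/2}yb^{-\beta/2}\zeta_j\varphi_j$. Since $yb^{-\beta}=b^{1/2}$,

$$C_j-C_0=\kappa y\,(\varphi_j\otimes\chi_j+\chi_j\otimes\varphi_j+b^{1/2}\varphi_j\otimes\varphi_j).$$

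By (14), $\|C_0\|_{(\beta)}\lesssim\kappa$ and $\|C_j-C_0\|_{(\alpha)}\lesssim\kappa$, so the models lie in the required classes. The difference equals $\kappa y$ at $(s_j,t_j)$. Its square at $(u,v)$ is at most

$$3\kappa^2y^2\{\varphi_j(u)\chi_j(v)+\chi_j(u)\varphi_j(v)+b\varphi_j(u)\}.$$

By (23), the left side of (24) is $O(\kappa^2y^2hb)=O(\kappa^2\nu)$. This completes the proof. □

## 5. Discussion

The limit laws in [21] show that a covariance smoother fluctuates like a bivariate regression smoother. For honest inference the two problems differ, because part of the bias of a covariance smoother can be bounded from the data.

Under independent visit times, our band takes this information from the squared residuals. Within the range of Theorem 2, it improves on the worst-case order only when the error variance is known to be smoother than $\alpha$. Close pairs of visits supply information of the same kind more precisely, and the proof of Theorem 3 uses only boundedness of $\sigma^2$. For $\alpha=2$, they give adaptation up to a logarithmic factor as far as $\beta^*=(3+\sqrt{41})/4\approx2.35$, and no plan with a fixed number of visits goes further.

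The results concern orders of magnitude over isotropic Hölder balls whose order and radius are supplied by the user. The constants in (8), (18) and (19) are conservative, and no numerical study is offered. Gaussian approximations such as those of [2] may allow a sharper calibration of the closed-form band in Section 3.1.

Three questions are not settled here. For $N>\nu^{-1/(2\alpha)}$ our width is $O(\nu^{1/2})$, and we do not claim that its logarithmic factor is needed. Above $\beta^*$, the plan of Theorem 3 is tuned to one value $\beta_0$, and we have not shown that a single plan is exactly optimal for all such values. Finally, Theorem 4 does not cover visit times chosen in response to earlier measurements.
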